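# Quantum Sphere-Packing Bounds of Exact Order above the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arbitrary codes over a classical-quantum channel with a finite input alphabet and a finite-dimensional output. Cheng, Hsieh and Tomamichel proved a sphere-packing bound with prefactor $n^{-(1+s+o(1))/2}$ for constant composition codes, where $s$ is the absolute slope of the sphere-packing exponent. For general codes their prefactor is an unspecified power of $n$. We prove a sphere-packing bound for general codes that is attained, up to a constant factor, at every rate strictly between the critical rate and capacity. Nothing is assumed about symmetry, the ranks of the outputs, or uniqueness of optimizers. The prefactor is determined by a scalar equation with single-letter coefficients. At all but finitely many of these rates it has order $n^{-1/2-\kappa s}$, with an explicit $\kappa\in\{0,\frac{s}{2+2s},\frac14,\frac{s}{1+s},\frac12\}$. For pure-state channels $\kappa=0$.

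## 1. Introduction

Let $\epsilon^*(n,R)$ be the least average error probability of a code of blocklength $n$ with at least $e^{nR}$ messages. The sphere-packing bound of Shannon, Gallager and Berlekamp [2] says that its exponential decay rate is at most $E_{\rm sp}(R)$. Dalai [3] extended the bound to classical-quantum (c-q) channels. Renes [5] and Li and Yang [6] showed that this exponent is achievable above the critical rate $R_{\rm crit}$, and Cheng and Liu [7] achieved it with a constant prefactor. Exponents under cost constraints are treated in [8]. Above the critical rate, the remaining question is the order of $\epsilon^*(n,R)e^{nE_{\rm sp}(R)}$.

Write $s=|E_{\rm sp}'(R)|$. For symmetric classical channels, Altuğ and Wagner [11] showed that this order is $n^{-1/2}$ for singular channels and $n^{-(1+s)/2}$ otherwise. The same dichotomy appears in refined random coding bounds [10, 12]. For constant composition codes over asymmetric channels, they proved a converse with prefactor $n^{-(1+s+\gamma)/2}$ for every $\gamma>0$ [9]. Nakiboğlu [13] removed $\gamma$ for a given composition.

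Cheng, Hsieh and Tomamichel [1, Theorem 8] established the prefactor $n^{-(1+s+\gamma)/2}$ for constant composition codes over c-q channels. For general codes they obtained $n^{-t}$ for some $t$ [1, Corollary 9]. Estimates that are sharp up to constants have since been found for quantum hypothesis testing [16, 17].

We determine the order for every finite c-q channel. Theorem 5 gives a sequence $\delta_n$, defined through single-letter quantities, such that

$$
\epsilon^*(n,R)=\Theta\!\left(\frac{\delta_n}{\sqrt n}\,e^{-nE_{\rm sp}(R)}\right)\qquad\text{for every }R\in(R_{\rm crit},C).
$$

The lower bound holds on the whole range $(C_0,C)$ considered in [1]. Outside a finite set of rates it implies [1, Theorem 8] for all codes and with $\gamma=0$ (Corollary 6). It can be stronger by a power of $n$: for the binary pure-state channel above the critical rate, the true prefactor is $n^{-1/2}$. Table 1 compares the bounds.

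| Result for c-q channels | Codes | Prefactor | Direction |
|---|---|---|---|
| [3] | all | $e^{-O(\sqrt n)}$ | lower |
| [1, Theorem 8] | constant composition | $n^{-(1+s+\gamma)/2}$ | lower |
| [1, Corollary 9] | all | $n^{-t}$ | lower |
| [7], above $R_{\rm crit}$ | random | $O(1)$ | upper |
| Theorem 5 | all | $\delta_n n^{-1/2}$ | lower; both above $R_{\rm crit}$ |
| Theorem 12, all but finitely many rates above $R_{\rm crit}$ | all | $n^{-1/2-\kappa s}$ | both |

*Table 1. Prefactors in bounds on the error probability below capacity.*

The proof has three steps.

1. From Tyson's two-sided estimate for state discrimination [18], we derive a one-shot converse and a one-shot random coding bound that involve the same operators.
2. We introduce the *spread*, which measures how accurately a measurement on the output can predict the log-eigenvalue of the transmitted state. It governs both bounds.
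3. We add the contributions of different Rényi orders. In the converse, the grouping by order follows the Augustin–Nakiboğlu method [14], and the use of a net of output states follows Tomamichel and Tan [19].

Section 2 fixes notation, and Section 3 studies the spread. Section 4 states and proves the main theorem. Section 5 evaluates the prefactor, and Section 6 concludes. Technical estimates are proved in the appendices.

## 2. Notation and Preliminaries

The channel maps $x$ in a finite set $\mathcal X$ to a state $W_x=\sum_{\lambda\in\Lambda}\lambda\Pi_{x,\lambda}$ on $\mathbb C^d$. Here $\Lambda$ is the set of all nonzero eigenvalues of the outputs, and the eigenprojection $\Pi_{x,\lambda}$ may vanish. Powers of operators are taken on their supports, and $\|\cdot\|_p$ is the Schatten norm.

For $\boldsymbol\lambda\in\Lambda^n$ we write $\lambda=\prod_i\lambda_i$ and $N(\boldsymbol\lambda)=\bigotimes_iN(\lambda_i)$. A bold operator, such as $\boldsymbol\sigma$, is a tensor power.

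The channel and the rate are fixed, and $n$ is sufficiently large. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the channel, the rate and the interval $\mathcal I$ chosen below.

### 2.1. Information Quantities and Error-Exponent Functions

From now on $s>0$ is a variable and $\alpha=1/(1+s)$. For an input distribution $P$, put

$$
A_{s,P}(\lambda)=\lambda^\alpha\sum_xP(x)\Pi_{x,\lambda},\qquad A_{s,P}=\sum_xP(x)W_x^\alpha,\qquad E_0(s,P)=-\log\operatorname{Tr}A_{s,P}^{1+s}.
$$

Let $E_0(s)=\max_PE_0(s,P)$ and $E_{\rm sp}(R)=\sup_{s>0}\{E_0(s)-sR\}$. Let $C$ be the capacity and $C_0=\lim_{s\to\infty}E_0(s)/s$. We assume $C_0<R<C$, so that $0<E_{\rm sp}(R)<\infty$. Define

$$
\Delta(s,P)=E_{\rm sp}(R)+sR-E_0(s,P),\qquad \Delta(s)=\min_P\Delta(s,P)\ge0 .
$$

The zeros of $\Delta(\cdot)$ form a nonempty compact subset of $(0,\infty)$. Fix a compact interval $\mathcal I\subset(0,\infty)$ that contains them in its interior. The largest zero is $|E'_{\rm sp}(R)|$, where $E'_{\rm sp}$ is the left derivative. We set $R_{\rm crit}=\inf\{R>C_0:|E_{\rm sp}'(R)|<1\}$.

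Let $Z_{s,P}=\|A_{s,P}\|_{1+s}=e^{-\alpha E_0(s,P)}$, which is convex in $P$. Define a state and a measurement by

$$
\sigma_{s,P}=(A_{s,P}/Z_{s,P})^{1+s},\qquad N_{s,P}(\lambda)=A_{s,P}^{-1/2}A_{s,P}(\lambda)A_{s,P}^{-1/2}.
$$

We complete $N_{s,P}$ to a POVM by adding the kernel projection of $A_{s,P}$ to one fixed outcome. Then

$$
A_{s,P}(\lambda)=Z_{s,P}\,\sigma_{s,P}^{\alpha/2}N_{s,P}(\lambda)\sigma_{s,P}^{\alpha/2}. \tag{1}
$$

Let $P_s$ be the maximizer of $E_0(s,\cdot)$ with least Euclidean norm, and let $Z_s,\sigma_s,N_s$ be the corresponding objects. The set $\mathscr P_s(r)=\{P:E_0(s,P)\ge E_0(s)-r\}$ is convex. With $q_x(s,\sigma)=\operatorname{Tr}W_x^\alpha\sigma^{1-\alpha}$, Holevo's optimality condition [20] reads

$$
q_x(s,\sigma_s)\ge Z_s\quad\text{for all }x,\qquad\text{with equality if }P_s(x)>0. \tag{2}
$$

Put $\varphi_{P,\sigma}(s)=-(1+s)\sum_xP(x)\log q_x(s,\sigma)$. The exponent of a composition is

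$$
E^{(2)}_{\rm sp}(R,P)=\sup_{s>0}\Big\{\min_\sigma\varphi_{P,\sigma}(s)-sR\Big\}.
$$

For $P\ll Q$, let $Q^{s,\sigma}$ be the distribution proportional to $Q(x)q_x(s,\sigma)$. Direct substitution gives

$$
\begin{aligned}
h_{P,Q,\sigma}(s)&:=\varphi_{P,\sigma}(s)-E_0(s,Q)+(1+s)D(P\|Q)\\
&=(1+s)\Big[D(P\|Q^{s,\sigma})-\log\operatorname{Tr}\sigma_{s,Q}^\alpha\sigma^{1-\alpha}\Big]\ \ge0 .
\end{aligned}\tag{3}
$$

Classically, this identity underlies Poltyrev's formula for the Augustin information; see [15].

We measure distances between states by $\mathsf d(\sigma,\tau)=\|\sqrt\sigma-\sqrt\tau\|_2$. The next lemma, proved in Appendix A, needs no lower bound on eigenvalues.

**Lemma 1.** *Let $\sigma,\tau$ be states, and let $z,z'\in\mathbb C$ have positive real parts that sum to $1/2$. Then, for $s\in\mathcal I$,*

$$
\|\sigma^z\tau^{z'}-\sigma^{z+z'}\|_2\le4(1+|z'|)\,\mathsf d(\sigma,\tau),\qquad 1-\operatorname{Tr}\tau^\alpha\sigma^{1-\alpha}\asymp\mathsf d(\sigma,\tau)^2 .
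$$

### 2.2. Tilted Nussbaum–Szkoła Distributions

Let $\sigma=\sum_j\mu_j|f_j\rangle\langle f_j|$. The *tilted law* of a letter $x$ is the following tilt of the distributions of [21]:

$$
\mathbb P_x(\lambda,j)=\lambda^\alpha\mu_j^{1-\alpha}\langle f_j|\Pi_{x,\lambda}|f_j\rangle/q_x(s,\sigma).
$$

For $\varphi=\varphi_{P,\sigma}$, differentiation gives

$$
\sum_xP(x)\,\mathbb E_x\log\frac\lambda\mu=(1+s)\varphi'(s)-\varphi(s),\qquad \sum_xP(x)\operatorname{Var}_x\log\frac\lambda\mu=-(1+s)^3\varphi''(s). \tag{4}
$$

**Proposition 2** (Regularity). *Let $s,t\in\mathcal I$, and let $Q$ be any input distribution.*

(a) *The first two derivatives of $E_0(\cdot,Q)$ are bounded on $\mathcal I$, uniformly in $Q$, and*
$$\Delta(t,Q)+|\partial_t\Delta(t,Q)|^2\lesssim\Delta(s,Q)+(s-t)^2.$$

(b) *$\mathsf d(\sigma_{s,Q},\sigma_{t,Q})\lesssim|s-t|$ and $\mathsf d(\sigma_{s,Q},\sigma_s)^2\lesssim E_0(s)-E_0(s,Q)$.*

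*Moreover, there is $\eta>0$ such that the following hold whenever $\Delta(s,Q)\le\eta$ and $\mathsf d(\sigma,\sigma_{s,Q})\le\eta$.*

(c) *$q_x(t,\sigma)\asymp1$ for all $x$. Under the tilted laws with parameters $(t,\sigma)$, the variable $\log(\lambda/\mu)$ has bounded third absolute moments, and $\sum_xQ(x)\operatorname{Var}_x\log(\lambda/\mu)\gtrsim1$.*

(d) *If $P=Q^{s,\sigma_{s,Q}}$ and $h=h_{P,Q,\sigma}$, then $h(t)+h'(t)^2\lesssim\mathsf d(\sigma,\sigma_{s,Q})^2+(s-t)^2$.*

The proof is in Appendix A. We decrease $\eta$ so that $\Delta>\eta$ outside the interior of $\mathcal I$.

For $\sigma=\sigma_{s,Q}$, Eq. (1) shows that

$$
\mathbb P_{s,Q}(\lambda,j):=\mu_j\langle f_j|N_{s,Q}(\lambda)|f_j\rangle=\sum_xQ^{s,\sigma}(x)\,\mathbb P_x(\lambda,j). \tag{5}
$$

If $\Delta(s,Q)\le\eta$, then $\log(\lambda/\mu)$ therefore has variance $\gtrsim1$ and bounded third moment under $\mathbb P_{s,Q}$ as well.

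### 2.3. Quoted Results

**(BE)** Consider a sum of at most $n$ independent variables with bounded third absolute moments and total variance $\gtrsim n$. The Berry–Esseen theorem [22] has two consequences, used in the same way in [9, 13]. First, every interval of length $l\ge1$ has probability $O(l/\sqrt n)$. Second, for each $c$ there is $B$ such that every interval of radius $B$, centered within $c\sqrt n$ of the mean, has probability at least $n^{-1/2}$.

**(OM)** The real exponential field is o-minimal [23]. Hence a definable function of one variable is $C^2$, with monotone second derivative, on each of finitely many open intervals that cover its domain up to finitely many points [24]. Its zero set is a finite union of points and intervals. Eigenvalues are semialgebraic in the matrix entries, so $E_0(s)$, $P_s$ and $E_{\rm sp}(R)$ are definable.

**(T)** There is a measurement on $n$ copies of an unknown state $\tau$ on $\mathbb C^d$ whose output $\hat\tau$ satisfies, for all $r>0$,
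$$\Pr\big[1-\|\sqrt\tau\sqrt{\hat\tau}\|_1^2>c(d^2+r)/n\big]\le e^{-r},$$
with an absolute constant $c$ [25, Theorem 1.1 and Proposition 1.4]. Hölder's inequality gives $\|\sqrt\tau\sqrt{\hat\tau}\|_1^2\le\operatorname{Tr}\sqrt\tau\sqrt{\hat\tau}$, so $\mathsf d(\tau,\hat\tau)^2/2$ obeys the same tail bound.

## 3. The Spread of a Channel

For a nonnegative function $p$ on $\Lambda^2$, define

$$
\mathsf v(p)=\sum_{\lambda\ne\lambda'}p(\lambda,\lambda'),\qquad \mathsf m(p)=\sum_{\lambda,\lambda'}p(\lambda,\lambda')\log\frac\lambda{\lambda'},\qquad [p]_n=1+\sqrt{n\mathsf v(p)}+n|\mathsf m(p)| .
$$

If $p$ is a probability distribution, $[p]_n$ bounds the typical size of a sum of $n$ independent copies of $\log(\lambda/\lambda')$. For a POVM $N'$ with outcomes in $\Lambda$, let

$$
\ell^{N'}_{s,P}(\lambda,\lambda')=Z_s^{-1}\operatorname{Tr}\big[\sigma_s^{(1-\alpha)/2}A_{s,P}(\lambda)\sigma_s^{(1-\alpha)/2}N'(\lambda')\big].
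$$

This is linear in $P$. We omit the superscript when $N'=N_s$.

**Definition.** The *spread* of order $s$ is

$$
L_n(s)=\max_{P\in\mathscr P_s(1/n)}[\ell_{s,P}]_n .
$$

It is definable, hence piecewise continuous in $s$, and $1\le L_n(s)\lesssim n$.

For POVMs $N,N'$ and a matrix $X$, put

$$
p(N,X,N')(\lambda,\lambda')=\|N'(\lambda')^{1/2}XN(\lambda)^{1/2}\|_2^2,\qquad p_\sigma(N,N')=p(N,\sqrt\sigma,N').
$$

The reverse triangle inequality gives

$$
\big\|\sqrt{p(N,X,N')}-\sqrt{p(N,X',N')}\big\|_2\le\|X-X'\|_2 . \tag{6}
$$

For $K\ge1$, write $p\approx_Kp'$ if $\|\sqrt p-\sqrt{p'}\|_2^2\lesssim K/n$. By Cauchy–Schwarz on the off-diagonal entries, this implies

$$
\big|\sqrt{n\mathsf v(p)}-\sqrt{n\mathsf v(p')}\big|\lesssim\sqrt K,\qquad n|\mathsf m(p)-\mathsf m(p')|\lesssim K+\sqrt{Kn\mathsf v(p)},\qquad [p']_n\lesssim K[p]_n . \tag{7}
$$

By (1), $\ell^{N'}_{s,P}=p(N_{s,P},X,N')$ with $X=(Z_{s,P}/Z_s)^{1/2}\sigma_s^{(1-\alpha)/2}\sigma_{s,P}^{\alpha/2}$. Lemma 1 and Proposition 2(b) then yield

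$$
\ell^{N'}_{s,P}\approx_Kp_{\sigma_s}(N_{s,P},N')\qquad\text{for }P\in\mathscr P_s(K/n). \tag{8}
$$

**Lemma 3.** *Fix a state $\sigma$, and write $\mathsf v(N,N')$ and $\mathsf m(N,N')$ for the values at $p_\sigma(N,N')$.*

(a) *$\mathsf v$ is symmetric, $\mathsf m$ is antisymmetric, and*
$$\mathsf m(N,N'')=\mathsf m(N,N')+\mathsf m(N',N''),\qquad \mathsf v(N,N'')\le2\mathsf v(N,N')+2\mathsf v(N',N'').$$

(b) *For real $w$, $\ [p(N,\sigma^{1/2+iw},N')]_n\lesssim(1+|w|)\,[p_\sigma(N,N')]_n$.*

*Proof.* (a) The marginals of $p_\sigma(N,N')$ are $\operatorname{Tr}\sigma N(\lambda)$ and $\operatorname{Tr}\sigma N'(\lambda')$. This proves the claims on $\mathsf m$. With the vector $\hat N=(\sigma^{1/4}N(\lambda)\sigma^{1/4})_\lambda$, we have

$$
\mathsf v(N,N')=1-\langle\hat N,\hat N'\rangle=\tfrac12\|\hat N-\hat N'\|_2^2+\tfrac12\mathsf v(N,N)+\tfrac12\mathsf v(N',N'),
$$

which proves the claims on $\mathsf v$.

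(b) Extend $\sigma^{iw}$ to a unitary by the identity on the kernel, and let $N''=\sigma^{-iw}N'\sigma^{iw}$. The distribution in question is $p_\sigma(N,N'')$, and $\mathsf m(N',N'')=0$. In the eigenbasis of $\sigma$,

$$
\sum_{\lambda,j,k}(\sqrt{\mu_j}-\sqrt{\mu_k})^2|N'(\lambda)_{jk}|^2=2\sum_\lambda\operatorname{Tr}\sigma N'(\lambda)^2-2\|\hat N'\|_2^2\le2\mathsf v(N',N'). \tag{9}
$$

Moreover, $\sqrt{\mu_j\mu_k}\,\big(1-\cos(w\log(\mu_j/\mu_k))\big)\le2w^2(\sqrt{\mu_j}-\sqrt{\mu_k})^2$. Hence $\mathsf v(N',N'')\le(1+4w^2)\mathsf v(N',N')$. Since $\mathsf v(N',N')\le2\mathsf v(N,N')$, part (a) completes the proof. ∎

**Proposition 4** (Properties of the Spread). *Let $s,t\in\mathcal I$.*

(a) *If $K\geq 1$ and $P,P'\in\mathscr P_s(K/n)$, then $[p_{\sigma_s}(N_{s,P},N_{s,P'})]_n\lesssim K^2L_n(s)$.*

(b) *$L_n(s)\lesssim\big(1+n\Delta(s)+n(s-t)^2\big)^3L_n(t)$.*

(c) *$L_n(s)\lesssim\sqrt{n(1+n\Delta(s))}$.*

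*Proof.* (a) By convexity of $Z_{s,P}$, we have $P_s+(P-P_s)/(cK)\in\mathscr P_s(1/n)$ for a large constant $c$. Also $\mathsf m(\ell_{s,P_s})=0$, because $\ell_{s,P_s}=p_{\sigma_s}(N_s,N_s)$. Linearity gives $[\ell_{s,P}]_n\lesssim KL_n(s)$. By (7) and (8), $[p_{\sigma_s}(N_{s,P},N_s)]_n\lesssim K^2L_n(s)$. The same holds for $P'$, and Lemma 3(a) applies.

(b) Let $K=1+n\Delta(s)+n(s-t)^2$ and $P\in\mathscr P_s(1/n)$. By Proposition 2(a,b), $P\in\mathscr P_t(O(K/n))$, and the states $\sigma_s,\sigma_{s,P},\sigma_{t,P}$ lie within $O(\sqrt{K/n})$ of $\sigma_t$. For any POVM $N'$, the numbers

$$
Z_{r,P}^{-1/2}\,\big\|N'(\lambda')^{1/2}\sigma_t^{\,r/(2+2r)}A_{r,P}(\lambda)^{1/2}\big\|_2
$$

are uniformly Lipschitz in $r\in\mathcal I$. For $r\in\{s,t\}$, their squares are $\approx_Kp_{\sigma_t}(N_{r,P},N')$, as in (8). Thus $p_{\sigma_t}(N_{s,P},N')\approx_Kp_{\sigma_t}(N_{t,P},N')$.

Apply this to $P$ in the first argument and to $P_s$ in the second. Together with (6) and (8), it gives $\ell_{s,P}\approx_Kp_{\sigma_t}(N_{t,P},N_{t,P_s})$. Now use (7) and part (a).

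(c) Differentiating $E_0$ gives, with $H$ the von Neumann entropy,

$$
\sum_\lambda\operatorname{Tr}[\sigma_{s,P}N_{s,P}(\lambda)]\log\lambda=(1+s)\,\partial_sE_0(s,P)-E_0(s,P)-H(\sigma_{s,P}).
$$

The entropy is Lipschitz for $\mathsf d$, since $u^2\log u$ is Lipschitz on $[0,1]$. By Proposition 2(a,b), the right side varies by $O(\sqrt{\Delta(s)+1/n})$ over $\mathscr P_s(1/n)$. Replacing $\sigma_{s,P}$ by $\sigma_s$ on the left costs $O(n^{-1/2})$. Hence (8) gives $|\mathsf m(\ell_{s,P})|\lesssim\sqrt{\Delta(s)+1/n}$, while $\mathsf v(\ell_{s,P})\lesssim1$. ∎

## 4. A Sphere-Packing Bound of Exact Order

Let $\delta_n$ be the unique positive number such that

$$
\sqrt n\int_{\mathcal I}\Psi_n(s)\,ds=1,\qquad\text{where}\quad\Psi_n(s)=L_n(s)\big(\delta_ne^{-n\Delta(s)}\big)^{1/s}. \tag{10}
$$

Proposition 2(a) shows that $\Delta(t)\lesssim(t-s)^2$ for every zero $s$ of $\Delta$. Together with $1\le L_n\lesssim n$, this gives

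$$
n^{-O(1)}\le\delta_n\lesssim1 . \tag{11}
$$

The order of $\delta_n$ does not depend on the choice of $\mathcal I$.

**Theorem 5** (Exact Order for General Codes). *Consider any c-q channel with finite input alphabet and finite-dimensional output, and any $R\in(C_0,C)$.*

(a) *$\epsilon^*(n,R)\gtrsim\delta_nn^{-1/2}e^{-nE_{\rm sp}(R)}$.*

(b) *If $R>R_{\rm crit}$, then $\epsilon^*(n,R)\asymp\delta_nn^{-1/2}e^{-nE_{\rm sp}(R)}$.*

Call $R$ *regular* if $\Delta$ has a single zero $s$ and $\Delta(t)\gtrsim(t-s)^2$ on $\mathcal I$.

**Corollary 6.** *All but finitely many $R\in(C_0,C)$ are regular. At a regular rate, with $s=|E'_{\rm sp}(R)|$, we have $\delta_n\asymp L_n(s)^{-s}$, and in particular*

$$
\epsilon^*(n,R)\gtrsim n^{-(1+s)/2}e^{-nE_{\rm sp}(R)} .
$$

*At every $R\in(C_0,C)$, the bound $\epsilon^*(n,R)\ge n^{-t}e^{-nE_{\rm sp}(R)}$ holds for each $t>\frac12+|E_{\rm sp}'(R)|$ and all large $n$.*

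Both statements are proved in Section 4.4.

### 4.1. One-Shot Bounds

For $\theta>0$, let $F_\theta(W)=W^2(\theta^2+W^2)^{-1}$. For a distribution $\nu$ on codewords, let $\bar F_\theta(\nu)$ be the $\nu$-average of $F_\theta$ of the output state. Put $\phi(y)=y^2/(1+y)$. This function is convex and increasing, with $\phi(y)\le\min\{y,y^2\}$ and $\phi(cy)\le c^2\phi(y)$ for $c\ge1$.

The next two bounds play the roles of the meta-converse and the random coding union bound of [26].

**Proposition 7.** *For states $W_1,\dots,W_M$, let $\mathrm{err}$ be the least sum of the $M$ error probabilities over all decoders.*

(a) *For every measurable family $0\le T_\theta\le1$ with integrable trace,*
$$
2\pi\,\mathrm{err}\ge\sum_m\int_0^\infty\operatorname{Tr}T_\theta F_\theta(W_m)\,d\theta-2\int_0^\infty\operatorname{Tr}T_\theta\,d\theta .
$$

(b) *If the states are the outputs of $M$ independent codewords with law $\nu$, then*
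$$
\mathbb E\,\mathrm{err}\le\frac{16}\pi\int_0^\infty\operatorname{Tr}\phi\big(M\bar F_\theta(\nu)\big)\,d\theta .
$$

*Proof.* The generalized Holevo–Curlander bound [18] states that

$$
\Gamma\le\mathrm{err}\le2\Gamma,\qquad\text{where}\quad\Gamma=M-\operatorname{Tr}\Big(\sum_mW_m^2\Big)^{1/2}.
$$

Fix $\theta$, and put $F_m=F_\theta(W_m)$ and $S=\sum_mF_m$. Consider the block matrices

$$
G=(W_mW_{m'})_{m,m'},\quad D=\bigoplus_mW_m^2,\quad B=\bigoplus_m(1-F_m),\quad U=\big(F_1^{1/2}\ \cdots\ F_M^{1/2}\big).
$$

Let $O$ be the off-diagonal block part of $U^*U$. Then

$$
1+O=B+U^*U,\qquad\theta^2+G=(\theta^2+D)^{1/2}(1+O)(\theta^2+D)^{1/2}.
$$

Also $\operatorname{Tr}O=\operatorname{Tr}BO=0$, and $\Gamma=\operatorname{Tr}\sqrt D-\operatorname{Tr}\sqrt G$.

(a) The formula $\pi y=\int_0^\infty\log(1+y^2/\theta^2)\,d\theta$ gives $\pi\Gamma=\int\operatorname{Tr}[O-\log(1+O)]\,d\theta$. We have $y-\log(1+y)\ge\frac12(y-1)_+$ and $O\ge U^*U-1$. Since $UU^*=S$, the integrand is at least $\frac12\operatorname{Tr}(S-2)_+\ge\frac12\operatorname{Tr}T_\theta(S-2)$.

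(b) The formula $\frac\pi2y=\int_0^\infty y^2(\theta^2+y^2)^{-1}d\theta$ gives

$$
\frac\pi2\Gamma=\int\operatorname{Tr}B\big[(1+O)^{-1}-1\big]d\theta=\int\operatorname{Tr}B\frac{O^2}{1+O}\,d\theta .
$$

On a unit eigenvector of $O$ with eigenvalue $y$, the expectation of $B$ is at most $\min\{1,1+y\}\le2(1+y)/(2+y)$. So the integrand is at most

$$
2\operatorname{Tr}\frac{O^2}{2+O}=8\operatorname{Tr}\Big[(2+O)^{-1}-\frac12\Big].
$$

Let a prime denote deletion of the index $m$. By the Schur complement formula, the $m$-th diagonal block of $(2+O)^{-1}$ is $(2-Y)^{-1}$, where

$$
Y=F_m^{1/2}U'(2+O')^{-1}U'^*F_m^{1/2}\le F_m^{1/2}\frac{S'}{1+S'}F_m^{1/2}\le1 .
$$

Here we used $2+O'\ge1+U'^*U'$. As $(2-Y)^{-1}-\frac12\le Y/2$, the integrand is at most $4\sum_m\operatorname{Tr}F_mS'(1+S')^{-1}$. Finally, $F_m$ and $S'$ are independent, and $y/(1+y)$ is operator concave and operator monotone. Taking expectations proves (b). ∎

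### 4.2. Converse Bounds for Cells of Compositions

Let $s\in\mathcal I$, let $k\ge1$ be an integer, and suppose that $u:=n\Delta(s)+k\le\eta n$. An *$(s,k)$-cell* is a set of compositions together with a distribution $Q_0\in\mathscr P_s(k/n)$. Writing $\sigma=\sigma_{s,Q_0}$, we require that each composition $P$ in the cell have some $Q\in\mathscr P_s(k/n)$ with

$$
P(x)\asymp Q(x)\ \ \forall x,\qquad\mathsf d(\sigma_{s,Q},\sigma)\lesssim n^{-1/2},\qquad h_{P,Q,\sigma}(s)\lesssim1/n, \tag{12}
$$

$$
n\varphi_{P,\sigma}(s)=nE_0(s)-k+O(1),\qquad\varphi_{P,\sigma}'(s)=R+O(n^{-1/2}). \tag{13}
$$

The implicit constants are those produced by the next lemma.

**Lemma 8.** *Suppose that every point of $\mathcal I$ is within $n^{-1/2}$ of a finite set $\{s_j\}\subset\mathcal I$. The compositions with $E^{(2)}_{\rm sp}(R,P)\ge E_{\rm sp}(R)-\eta/2$ can be partitioned into $(s_j,k)$-cells, with $O(k^{d^2})$ cells for each pair $(j,k)$.*

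*Proof.* Fix such a $P$. By (2), $\min_\sigma\varphi_{P,\sigma}\le E_0$. So the supremum defining $E^{(2)}_{\rm sp}(R,P)$ is attained at an interior point $r$ of $\mathcal I$. The minimizing state $\tau$ at $r$ is the Augustin mean. By [1, Proposition 2(b)], it satisfies

$$
\tau^{1/(1+r)}=\sum_xP(x)\,W_x^{1/(1+r)}/q_x(r,\tau).
$$

Take $Q(x)\propto P(x)/q_x(r,\tau)$. Then $\sigma_{r,Q}=\tau$ and $Q^{r,\tau}=P$. By (3), the function

$$
\Theta(t)=E_0(t,Q)-(1+t)D(P\|Q)-tR
$$

is at most $E^{(2)}_{\rm sp}(R,P)$, with equality at $t=r$. Hence $\Theta'(r)=0$ and $\Delta(r,Q)\le\eta/2$.

Assign to $P$ a nearest point $s=s_j$ to $r$, and the integer $k=1+\lfloor n(E_0(s)-sR-\Theta(s))\rfloor$. Then $Q\in\mathscr P_s(k/n)$. Proposition 2(a) gives $\Theta'(s)=O(n^{-1/2})$ and $u\le\eta n/2+O(1)$.

For given $(j,k)$, the states $\sigma_{s,Q}$ lie in a $\mathsf d$-ball of radius $O(\sqrt{k/n})$. Partition this ball into $O(k^{d^2})$ sets of diameter at most $n^{-1/2}$. In each resulting class of compositions, let $Q_0$ be the distribution $Q$ of one member.

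Then $\mathsf d(\sigma,\sigma_{r,Q})\lesssim n^{-1/2}$ by Proposition 2(b). Proposition 2(c,d) gives (12), and also $h_{P,Q,\sigma}'(s)=O(n^{-1/2})$. Since $\varphi_{P,\sigma}(t)=h_{P,Q,\sigma}(t)+\Theta(t)+tR$, Eq. (13) follows. ∎

**Proposition 9** (Converse for a Cell). *Let $|\log\delta|\le\sqrt n$. Suppose that all compositions of a code with $M$ messages lie in one $(s,k)$-cell, and that its maximal error probability is at most $\delta n^{-1/2}e^{-nE_{\rm sp}(R)}$. Then*

$$
M\lesssim k^3L_n(s)\,e^{nR}\big(\delta e^{-\min\{u,\sqrt n\}}\big)^{1/s}.
$$

*Proof.* Write $E=E_{\rm sp}(R)$ and $N=N_{s,Q_0}$. With large constants $c_1,c_2$ to be chosen, put

$$
y^{1-\alpha}=c_1\delta e^{-\min\{u,\sqrt n\}},\qquad\zeta=y\,e^{n(R-E)+u},\qquad b=c_2k^3L_n(s).
$$

Fix a codeword $x^n$ of composition $P$, with output state $W$, and let $\mathbf q=\prod_iq_{x_i}(s,\sigma)=e^{-n\alpha\varphi_{P,\sigma}(s)}$. By (13),

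$$
\zeta^{1-\alpha}\mathbf q\asymp y^{1-\alpha}e^{u-nE}\ge c_1\delta e^{-nE},\qquad\zeta^\alpha/\mathbf q\asymp y^\alpha e^{nR}. \tag{14}
$$

Under $\bigotimes_i\mathbb P_{x_i}$, the mean of $\log(\lambda/\mu)$ is $\log\zeta+O(\sqrt n)$, by (4) and (13). By (BE) and Proposition 2(c), there is a constant $B$ such that

$$
\Pr\big[\,|\log(\lambda/\zeta\mu)|\le B\,\big]\ge n^{-1/2}. \tag{15}
$$

For large $n$, $B$ does not depend on $c_1$ or $c_2$.

Choose a smooth $g:[0,\infty)\to[0,1]$ with compact support in $(0,\infty)$ and $g=1$ on $[e^{-B-1},e^{B+1}]$. We apply Proposition 7(a) with

$$
T_\theta=G_\theta H_\theta G_\theta,\qquad G_\theta=g(\zeta\boldsymbol\sigma/\theta),\qquad H_\theta=\sum_{\boldsymbol\lambda':\,|\log(\lambda'/\theta)|\le b}N(\boldsymbol\lambda').
$$

*Step 1: the trace of the test.* Evaluate the trace in the product eigenbasis of $\boldsymbol\sigma$. By (5) and (BE),

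$$
\int\operatorname{Tr}T_\theta\,d\theta\lesssim\zeta\;\mathbb P_{s,Q_0}^{\otimes n}\big[\,|\log(\lambda'/\zeta\mu)|\le b+O(1)\,\big]\lesssim\zeta b/\sqrt n . \tag{16}
$$

*Step 2: the main term.* Let $e$ run over a product eigenbasis of the support of $W$, with eigenvalues $\lambda_e$. Keeping only $\theta=t\lambda_e$ with $t\in[\frac12,1]$, we get

$$
\int\operatorname{Tr}T_\theta F_\theta(W)\,d\theta\ge\frac12\int_{1/2}^1\sum_e\lambda_e\Big(\|G_{t\lambda_e}e\|^2-\big\|(1-H_{t\lambda_e})^{1/2}G_{t\lambda_e}e\big\|^2\Big)dt. \tag{17}
$$

By (15), the first sum satisfies

$$
\sum_e\lambda_e\|G_{t\lambda_e}e\|^2=\mathbf q\,\mathbb E\big[(\lambda/\mu)^{1-\alpha}g(\zeta\mu/t\lambda)^2\big]\gtrsim\zeta^{1-\alpha}\mathbf q/\sqrt n . \tag{18}
$$

*Step 3: accuracy of the measurement $N$.* For real $w$ and $z=(1-\alpha)/2+iw$, define probability distributions

$$
p_x^w(\lambda,\lambda')=\lambda^\alpha\operatorname{Tr}[\sigma^z\Pi_{x,\lambda}\sigma^{\bar z}N(\lambda')]/q_x(s,\sigma),\qquad p^w=\sum_xP(x)p_x^w .
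$$

By (3) and (12), the weights $Q(x)q_x(s,\sigma)/Z_{s,Q}$ are within Hellinger distance $O(n^{-1/2})$ of $P$. Hence, by (1), (6) and Lemma 1,

$$
p^w\approx_1p(N_{s,Q},\sigma^z\sigma_{s,Q}^{\alpha/2},N)\approx_1p(N_{s,Q},\sigma^{1/2+iw},N).
$$

Also $p_\sigma(N_{s,Q},N)\approx_kp_{\sigma_s}(N_{s,Q},N)$. Lemma 3(b), Eq. (7) and Proposition 4(a) now give

$$
[p^w]_n\lesssim(1+|w|)\,k^3L_n(s). \tag{19}
$$

*Step 4: the loss caused by $H_\theta$.* Split the positions into two halves, each containing $nP(x)/2+O(1)$ copies of every letter $x$. Write $e=e_1\otimes e_2$. On half $i$, let $K_{e_i}$ be the sum of $N(\boldsymbol\lambda')$ over $|\log(\lambda_{e_i}/\lambda')|>(b-1)/2$. Then

$$
1-H_{t\lambda_e}\le K_{e_1}\otimes1+1\otimes K_{e_2}.
$$

We treat the first term; the second is symmetric.

Write $g(r)=\int\hat g(w)r^{z}dw$, where $\hat g$ is a Schwartz function, uniformly in $s\in\mathcal I$. Define

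$$
\psi_w=\bigoplus_{e_1}\lambda_{e_1}^{\alpha/2-iw}K_{e_1}^{1/2}\boldsymbol\sigma^ze_1,\qquad\Phi(v)=\int\hat g(w)e^{iwv}\psi_w\,dw .
$$

Let $\mathbf q=\mathbf q_1\mathbf q_2$ be the factorization over the halves. Expanding the second half in the eigenbasis of $\boldsymbol\sigma$ gives

$$
\sum_e\lambda_e\big\|(K_{e_1}^{1/2}\otimes1)G_{t\lambda_e}e\big\|^2=(\zeta/t)^{1-\alpha}\,\mathbf q_2\;\mathbb E\|\Phi(V)\|^2 ,
$$

where $V=\log(\zeta\mu/t\lambda)$ is distributed according to the tilted law of the second half.

By (BE), $V$ lies in any unit interval with probability $O(n^{-1/2})$. The supremum of $\|\Phi\|^2$ on a unit interval is at most the integral of $2\|\Phi\|^2+\|\Phi'\|^2$ over that interval. Plancherel's theorem therefore gives

$$
\mathbb E\|\Phi(V)\|^2\lesssim n^{-1/2}\int(1+w^2)|\hat g(w)|^2\|\psi_w\|^2dw .
$$

Now $\|\psi_w\|^2=\mathbf q_1\Pr[|\xi|>(b-1)/2]$. Here $\xi=\sum_i\log(\lambda_i/\lambda_i')$ runs over the first half, and its terms are independent with laws given by $p^w_{x_i}$. Since $\mathbb E\xi^2\lesssim[p^w]_n^2$, Eq. (19) and Markov's inequality give $\|\psi_w\|^2\lesssim\mathbf q_1(1+w^2)/c_2^2$. The subtracted sum in (17) is thus $O(c_2^{-2}\zeta^{1-\alpha}\mathbf q/\sqrt n)$.

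*Conclusion.* Fix $c_2$ so large that this loss is at most half of the lower bound in (18). Then (17) is $\gtrsim\zeta^{1-\alpha}\mathbf q/\sqrt n$. By (14), we can fix $c_1$ so large that this lower bound exceeds $4\pi$ times the maximal error probability. Proposition 7(a) and (16) give $M\lesssim b\,\zeta^\alpha/\mathbf q\asymp b\,y^\alpha e^{nR}$. This is the claim, because $\alpha/(1-\alpha)=1/s$. ∎

### 4.3. Random Coding Bounds

In this subsection $R>R_{\rm crit}$. Fix $\bar s$ with $|E_{\rm sp}'(R)|<\bar s<1$, and let $s\in\mathcal I$ satisfy $s\le\bar s$ and $\Delta(s)\le\eta$.

A codeword has two blocks, of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The first block supplies a factor $L_n(s)^{-s}$, and the second supplies a factor $n^{-1/2}$.

**Proposition 10** (First Block). *There are a distribution $\nu_s$ on $\mathcal X^{n_1}$ and a set $\mathcal B_s$ of states within distance $O(n^{-1/2})$ of $\sigma_s$ such that, for every $0\le Y\le1$,*

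$$
\int\operatorname{Tr}\big(Y^{1/2}\bar F_\theta(\nu_s)Y^{1/2}\big)^{1+s}d\theta\lesssim e^{-n_1E_0(s)}L_n(s)^{-s}\sup_{\tau\in\mathcal B_s}\big(\operatorname{Tr}Y\tau^{\otimes n_1}\big)^{1-s}.
$$

*Proof.* Let $P$ attain $L_n(s)$, and put $a=n\mathsf m(\ell_{s,P})$ and $b=1+\sqrt{n\mathsf v(\ell_{s,P})}$. Thus $L_n(s)=b+|a|$. For $t\in[0,1]$, let

$$
P^t=(1-t)P_s+tP\in\mathscr P_s(1/n),\qquad\tau_t=\sigma_{s,P^t},\qquad N^t=N_{s,P^t}.
$$

Let $t$ be uniform on $n$ equally spaced points spanning $[\frac13,\frac23]$. Take $\nu_s=\mathbb E_t(P^t)^{\otimes n_1}$ and $\mathcal B_s=\{\tau_t\}$.

*Step 1: single-letter estimates.* Let $V_{t,t'}=1+n\mathsf v(p_{\sigma_s}(N^t,N^{t'}))$. By (7) and (8), $V_{t,t'}$ is comparable to a positive affine function of $t$, and likewise of $t'$. For $t,t'\in[\frac13,\frac23]$, Lemma 3(a) then gives

$$
V_{t,t'}\asymp V_{0,0}+V_{1,0}+V_{1,1}\asymp V_{1,0}\asymp b^2 .
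$$

Similarly, $n\mathsf m(p_{\sigma_s}(N^t,N^0))=ta+O(b)$. By additivity of $\mathsf m$,

$$
[p_{\sigma_s}(N^t,N^{t'})]_n\asymp b+|t-t'||a| . \tag{20}
$$

*Step 2: an analytic family.* Let $\chi(r)=r^{2-\alpha}/(1+r^2)$ and $D_{t,\theta}=\sum_{\boldsymbol\lambda}\chi(\lambda/\theta)N^t(\boldsymbol\lambda)$. For $\frac12\le\operatorname{Re}z\le1$, define the block row

$$
\Phi_\theta(z)=n^{-1/2}\Big(Y^{1/2}\boldsymbol\tau_t^{z/2}D_{t,\theta}^{1/2}\Big)_t,\qquad|||\Phi(z)|||_p^p=\int\|\Phi_\theta(z)\|_p^p\,\frac{d\theta}\theta .
$$

By (1), $Y^{1/2}\bar F_\theta(\nu_s)Y^{1/2}\le e\,Z_s^{n_1}\theta^{-\alpha}\Phi_\theta(\alpha)\Phi_\theta(\alpha)^*$. So the integral to be bounded is at most a constant times

$$
e^{-n_1E_0(s)}\,|||\Phi(\alpha)|||_{2/\alpha}^{2/\alpha}. \tag{21}
$$

On the line $\operatorname{Re}z=1$, we use that $\int D_{t,\theta}\,d\theta/\theta$ is a bounded multiple of the identity. This gives $|||\Phi(z)|||_2^2\lesssim\mathbb E_t\operatorname{Tr}Y\boldsymbol\tau_t$.

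On the line $z=\frac12+iw$, we drop $Y$ and expand the fourth power. Since $\int\chi(\lambda/\theta)\chi(\lambda'/\theta)\,d\theta/\theta\lesssim e^{-|\log(\lambda/\lambda')|/4}$,

$$
|||\Phi(z)|||_4^4\lesssim\mathbb E_{t,t'}\sum_{\boldsymbol\lambda,\boldsymbol\lambda'}p_{t,t'}^{\otimes n_1}(\boldsymbol\lambda,\boldsymbol\lambda')\,e^{-|\log(\lambda/\lambda')|/4},\qquad p_{t,t'}=p\big(N^t,\tau_{t'}^{\bar z/2}\tau_t^{z/2},N^{t'}\big).
$$

The mass of $p_{t,t'}$ is $\operatorname{Tr}\sqrt{\tau_t}\sqrt{\tau_{t'}}\in[1-O(1/n),1]$, so normalizing it only increases the bound. With $K=1+w^2$, Lemma 1 and (6) give $p_{t,t'}\approx_Kp_{\sigma_s}(N^t,N^{t'})$. Lemma 13 in Appendix B, together with (7) and (20), yields

$$
|||\Phi(z)|||_4^4\lesssim K^3\,\mathbb E_{t,t'}\frac b{(b+|t-t'||a|)^2}\lesssim K^3\Big(\frac1{b+|a|}+\frac1n\Big)\lesssim\frac{K^3}{L_n(s)} .
$$

*Step 3: interpolation.* Apply the three-lines theorem for Schatten-valued $L^p$ spaces to $e^{(z-\alpha)^2}\Phi(z)$. The Gaussian factor absorbs $K^3$. The weights of the lines $\operatorname{Re}z=\frac12$ and $\operatorname{Re}z=1$ are $2-2\alpha$ and $2\alpha-1$. Hence

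$$
|||\Phi(\alpha)|||_{2/\alpha}^{2/\alpha}\lesssim L_n(s)^{-s}\big(\mathbb E_t\operatorname{Tr}Y\boldsymbol\tau_t\big)^{1-s}.
$$

Inserting this in (21) completes the proof. ∎

**Proposition 11** (Second Block). *Let $G(\lambda)=\sum_xP_s(x)\Pi_{x,\lambda}$. For every measurable family $X_\theta\ge0$ on a space of any finite dimension,*

$$
\int\operatorname{Tr}\phi\Big(\sum_{\boldsymbol\lambda\in\Lambda^{n_2}}X_{\theta/\lambda}\otimes G(\boldsymbol\lambda)\Big)d\theta\lesssim\frac{e^{-n_2E_0(s)}}{\sqrt n}\int\operatorname{Tr}X_\theta^{1+s}d\theta .
$$

*Proof.* Let $\mathbf A=A_{s,P_s}^{\otimes n_2}$, and fix $\theta$. For each $\boldsymbol\lambda$, choose an orthonormal eigenbasis of $\lambda^{-\alpha}X_{\theta/\lambda}$. Let $i$ index all the pairs $(\boldsymbol\lambda,u_i)$ of a sequence and a basis vector. Write $a_i$ for the eigenvalue and $N_i=N_s(\boldsymbol\lambda)$. The argument of $\phi$ is

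$$
S=\sum_i|u_i\rangle\langle u_i|\otimes(a_i\mathbf A)^{1/2}N_i(a_i\mathbf A)^{1/2}.
$$

Split $\sqrt y=g_1(y)+g_2(y)$ with $g_1(y)=\sqrt y\,e^{-y}$. Let $S_1$ and $S_2$ be defined as $S$ is, with $g_1$ and $g_2$ in place of the square root. Then $S\le2S_1+2S_2$, so

$$
\operatorname{Tr}\phi(S)\le8\operatorname{Tr}S_1^2+2\operatorname{Tr}S_2 .
$$

Fix $\gamma$ with $\bar s<2\gamma<1$, and let $\tilde\phi(y)=\min\{y,y^{1+2\gamma}\}$. Since $g_2^2\le\tilde\phi$, we have $\operatorname{Tr}S_2\le\sum_i\operatorname{Tr}N_i\tilde\phi(a_i\mathbf A)$.

Put $B_i=g_1(a_i\mathbf A)N_ig_1(a_i\mathbf A)$. By symmetry and positivity of the terms,

$$
\operatorname{Tr}S_1^2\le2\sum_i\sum_{i':\,a_{i'}\le a_i}|\langle u_i|u_{i'}\rangle|^2\operatorname{Tr}B_iB_{i'} .
$$

As $\gamma<\frac12$, we can write $g_1(y)=\int\hat g(w)y^{\gamma+\mathrm iw}dw$ with $\hat g$ integrable. For $a_{i'}\le a_i$, the operator Cauchy–Schwarz inequality gives

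$$
B_{i'}\le\|\hat g\|_{L^1}\,a_i^{2\gamma}\int|\hat g(w)|\,\mathbf A^{\gamma+\mathrm iw}N_{i'}\mathbf A^{\gamma-\mathrm iw}dw .
$$

Insert this bound and extend the inner sum to all $i'$. Because $\sum_{i'}|\langle u_i|u_{i'}\rangle|^2N_{i'}=1$, we get $\operatorname{Tr}S_1^2\lesssim\sum_i\operatorname{Tr}B_i(a_i\mathbf A)^{2\gamma}$. Since $g_1(y)^2y^{2\gamma}\le\tilde\phi(y)$, it follows that

$$
\operatorname{Tr}\phi(S)\lesssim\sum_i\operatorname{Tr}N_i\tilde\phi(a_i\mathbf A).
$$

Integrate over $\theta$, substituting $\theta\to\lambda\theta$ for each $\boldsymbol\lambda$. Using $\mathbf A=Z_s^{n_2}\boldsymbol\sigma_s^\alpha$ and (5), the right side becomes

$$
e^{-n_2E_0(s)}\int\sum_{a}a^{1+s}\;\mathbb E\min\{y^{-s},y^{2\gamma-s}\}\,d\theta,\qquad y=aZ_s^{n_2}(\mu/\lambda)^\alpha .
$$

Here $a$ runs over the positive eigenvalues of $X_\theta$, with multiplicity, and the expectation is under $\mathbb P_{s,P_s}^{\otimes n_2}$. The minimum decays exponentially in $|\log y|$. By (BE), its expectation is $O(n^{-1/2})$, uniformly in $a$. ∎

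### 4.4. Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5(a).* Suppose that a code with at least $e^{nR}$ messages has average error at most $a\delta_nn^{-1/2}e^{-nE_{\rm sp}(R)}$, for a constant $a\in(0,\frac12)$. By expurgation, keep at least $e^{nR}/2$ messages whose error probabilities are at most twice this number.

Choose $R'\in(C_0,R)$ such that $E^{(2)}_{\rm sp}(R',P)\le E^{(2)}_{\rm sp}(R,P)+\eta/4$ for all $P$. This is possible because only a bounded range of $s$ contributes to the suprema. A code of constant composition $P$ with at least $e^{nR'}$ messages has maximal error at least $\exp\{-nE^{(2)}_{\rm sp}(R',P)-o(n)\}$, uniformly in $P$ ([1, Propositions 10 and 12]; see also [4]). So each composition not covered by Lemma 8 carries fewer than $e^{nR'}$ of the kept messages. Together these compositions carry $o(e^{nR})$ messages.

Divide $\mathcal I$ into equal intervals of length between $\frac12n^{-1/2}$ and $n^{-1/2}$. In each, choose a point $s_j$ at which $\Psi_n$ is at most its average over that interval. Then $\sum_j\Psi_n(s_j)\le2$.

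Apply Lemma 8, and then Proposition 9 with $\delta=2a\delta_n$, which is allowed by (11). There are polynomially many cells, so those with $u>\sqrt n$ carry $o(e^{nR})$ messages. Dividing the total count by $e^{nR}$, we obtain

$$
\frac12-o(1)\lesssim\sum_j\sum_{k\ge1}k^{d^2+3}e^{-k/s_j}(2a)^{1/s_j}\Psi_n(s_j)\lesssim(2a)^{1/\max\mathcal I}.
$$

This is impossible when $a$ is small enough. ∎

*Proof of Theorem 5(b).* We construct the code as a union of subcodes of different orders.

*Step 1: choice of orders.* By (OM), $\mathcal I$ splits into finitely many points and open intervals with the following properties. On each interval, $\Delta$ is $C^2$, $\Delta''$ is monotone, the support of $P_s$ is constant, and $\Delta$ is either positive or identically zero.

At an endpoint $s$ where $\Delta$ vanishes, $0\le\Delta(t)\lesssim(t-s)^2$. So the one-sided limit of $\Delta''$ is finite and nonnegative. Regions where $\Delta$ is bounded away from zero contribute exponentially little to (10).

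Consequently, for each large $n$, one of finitely many fixed intervals $J$ satisfies $\sqrt n\int_J\Psi_n\gtrsim1$. These intervals lie in $\{s\le\bar s,\ \Delta(s)\le\eta\}$ and are of two kinds:

* (A) $J$ has an endpoint $s$ such that $\Delta(t)\asymp(t-s)^2$ on $J$.
* (B) The support of $P_s$ is constant on $J$, and $|\Delta''|\le c/2$ there. Here $c>0$ is the lower bound on $-\varphi_{Q,\sigma}''$ given by (4) and Proposition 2(c).

In case (A), Proposition 4(b) bounds $L_n(t)/L_n(s)$ and its inverse by $O((1+n(t-s)^2)^3)$. By (11), $\delta_n^{1/t-1/s}=e^{O(\sqrt n|t-s|)}$. The Gaussian decay of $e^{-n\Delta(t)/t}$ then gives

$$
\sqrt n\int_J\Psi_n(t)\,dt\asymp\Psi_n(s)=L_n(s)\,\delta_n^{1/s}. \tag{22}
$$

In this case we use the single order $s_1=s$.

In case (B), we use all points $s_j=s_0+j/\sqrt n$ that lie in $J$. Averaging over $s_0$ shows that it can be chosen with $\sum_j\Psi_n(s_j)\ge\sqrt n\int_J\Psi_n$. Thus in both cases

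$$
\sum_j\Psi_n(s_j)\gtrsim1 . \tag{23}
$$

*Step 2: the orders are distinguishable.* In case (B), we claim that $\mathsf d:=\mathsf d(\sigma_s,\sigma_t)\gtrsim|t-s|$ for $s,t\in J$. We may assume $\mathsf d\le\eta$. Let $\varphi=\varphi_{P_s,\sigma_t}$.

The supports of $P_s$ and $P_t$ agree, so (2) gives $\varphi(t)=E_0(t)$. We also have $E_0'(s)=\partial_rE_0(r,P_s)|_{r=s}$. Proposition 2(d), with $P=Q=P_s$, gives $\varphi(s)=E_0(s)+O(\mathsf d^2)$ and $\varphi'(s)=E_0'(s)+O(\mathsf d)$. Since $\varphi''\le-c$ and $E_0''\ge-c/2$, Taylor's formula yields

$$
\tfrac c4(t-s)^2\lesssim\mathsf d^2+\mathsf d\,|t-s| .
$$

This proves the claim.

Apply (T) to $n_1$ copies, and output the index of a state $\sigma_{s_j}$ nearest to the estimate. This defines a POVM $\{Y_j\}$ such that, for some $c'>0$,

$$
\operatorname{Tr}Y_{j+r}\,\tau^{\otimes n_1}\lesssim e^{-c'r^2}\qquad(\tau\in\mathcal B_{s_j},\ r\in\mathbb Z). \tag{24}
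$$

We set $Y_j=0$ for unused indices. In case (A), we take $Y_1=1$, and (24) is trivial.

*Step 3: the random code.* Let $M=\lceil e^{nR}\rceil$ and $\beta_j=\Psi_n(s_j)/\sum_i\Psi_n(s_i)$. Draw the codewords independently from

$$
\nu=\sum_j\beta_j\,\nu_{s_j}\otimes P_{s_j}^{\otimes n_2}.
$$

Let $G_j$ be the operator $G$ of Proposition 11 at order $s_j$. Then $M\bar F_\theta(\nu)=\sum_jS_{j,\theta}$, where

$$
S_{j,\theta}=M\beta_j\sum_{\boldsymbol\lambda}\bar F_{\theta/\lambda}(\nu_{s_j})\otimes G_j(\boldsymbol\lambda).
$$

Let $\gamma_r\propto(1+r^2)^{-1}$ be a probability distribution on $\mathbb Z$. Let $V=\sum_i|i\rangle\otimes Y_i^{1/2}$, an isometry acting on the first block. Cauchy–Schwarz gives

$$
VS_{j,\theta}V^*\le\bigoplus_i\gamma_{i-j}^{-1}\,Y_i^{1/2}S_{j,\theta}Y_i^{1/2}.
$$

Sum over $j$, and group the terms by $r=i-j$. For fixed $r$, the terms occupy different diagonal blocks. Convexity of $\operatorname{Tr}\phi$, with weights $\gamma_r$, gives

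$$
\operatorname{Tr}\phi\big(M\bar F_\theta(\nu)\big)\le\sum_{r,j}\gamma_r^{-3}\operatorname{Tr}\phi\big(Y_{j+r}^{1/2}S_{j,\theta}Y_{j+r}^{1/2}\big).
$$

Integrate over $\theta$, and apply Proposition 11 and then Proposition 10 to each term. The sum over $r$ converges by (24). Proposition 7(b) now gives

$$
\epsilon^*(n,R)\lesssim n^{-1/2}\sum_j\beta_j\Big(\frac{M\beta_j}{L_n(s_j)}\Big)^{s_j}e^{-nE_0(s_j)} .
$$

By (23), $\beta_j\lesssim\Psi_n(s_j)$. The $j$-th summand is therefore at most a constant times

$$
\beta_j\,\delta_n\,e^{n(s_jR-\Delta(s_j)-E_0(s_j))}=\beta_j\,\delta_n\,e^{-nE_{\rm sp}(R)} .
$$

Summing over $j$ gives the upper bound, and part (a) gives the lower bound. ∎

*Proof of Corollary 6.* By (OM), $E_{\rm sp}$ is differentiable outside finitely many rates. At a rate of differentiability, $\Delta$ has a single zero.

Also by (OM), $(0,\infty)$ splits into finitely many points and open intervals on which $E_0$ is $C^2$ and $E_0''$ is either identically zero or nowhere zero. A given point $s$ is a zero of $\Delta$ for at most one rate, namely $\partial_rE_0(r,P_s)|_{r=s}$. An interval on which $E_0$ is affine contains a zero for at most one rate. Excluding these finitely many rates leaves only regular ones.

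At a regular rate, (22) holds with $J=\mathcal I$. So $\delta_n\asymp L_n(s)^{-s}$, which is $\gtrsim n^{-s/2}$ by Proposition 4(c).

At an arbitrary rate, Proposition 4(c) gives $L_n(s)e^{-n\Delta(s)/s}\lesssim\sqrt n$. For $\gamma>0$, the orders above $|E_{\rm sp}'(R)|+\gamma$ contribute $o(1)$ to (10). Hence $\delta_n\gtrsim n^{-|E'_{\rm sp}(R)|-\gamma}$ for large $n$. ∎

## 5. Singular and Non-Singular Classical-Quantum Channels

Fix a regular rate $R\in(R_{\rm crit},C)$, and let $s=|E'_{\rm sp}(R)|$. All maximizers of $E_0(s,\cdot)$ share the state $\sigma_s$, by Proposition 2(b). Define nested sets of letters $\mathcal X_0\subseteq\mathcal X_1\subseteq\mathcal X_2$:

* $\mathcal X_0$ consists of the letters used by some maximizer of $E_0(s,\cdot)$.
* $\mathcal X_1$ consists of the letters with equality in (2) and $\operatorname{supp}W_x\subseteq\operatorname{supp}\sigma_s$.
* $\mathcal X_2$ consists of all letters with equality in (2).

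Let $\mathsf v_x$ and $\mathsf m_x$ be the values of $\mathsf v(\ell_{s,P})$ and $\mathsf m(\ell_{s,P})$ when $P$ is the point mass at $x$. Let $\kappa$ be the largest entry of the following table whose condition holds, or $0$ if none holds.

| | for some $x\in\mathcal X_0$ | for some $x\in\mathcal X_1$ | for some $x\in\mathcal X_2$ |
|---|---|---|---|
| $\mathsf v_x\ne0$ | $1/2$ | $1/4$ | $s/(2+2s)$ |
| $\mathsf m_x\ne0$ | $1/2$ | $1/2$ | $s/(1+s)$ |

Call the channel *singular at $R$* if $W_x^2W_y=W_xW_y^2$ for all $x,y\in\mathcal X_0$. For commuting outputs, this is the classical notion of [10, 11], restricted to $\mathcal X_0$.

**Theorem 12** (Explicit Prefactor). *At every regular rate $R\in(R_{\rm crit},C)$,*

$$
\epsilon^*(n,R)\asymp n^{-\frac12-\kappa s}\,e^{-nE_{\rm sp}(R)} .
$$

*If the channel is not singular at $R$, then $\kappa=\frac12$. If it is singular at $R$ and $\mathcal X_2=\mathcal X_0$, then $\kappa=0$.*

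*Proof.* For the first claim, it suffices by Theorem 5 and Corollary 6 to show that $L_n(s)\asymp n^\kappa$. Write $A=A_{s,P_s}$, and note that $\alpha>\frac12$.

*Upper bound.* Every $P\in\mathscr P_s(1/n)$ satisfies

$$
P(\mathcal X\setminus\mathcal X_2)\lesssim n^{-1},\qquad P(\mathcal X\setminus\mathcal X_1)\lesssim n^{-\alpha},\qquad P(\mathcal X\setminus\mathcal X_0)\lesssim n^{-1/2}. \tag{25}
$$

The first estimate follows from (2) and Hölder's inequality $\sum_xP(x)q_x(s,\sigma_s)\le Z_{s,P}$.

For the second, let $\Pi$ project onto $\ker\sigma_s$. Jensen's inequality gives

$$
\operatorname{Tr}\Pi A_{s,P}\lesssim(\operatorname{Tr}\Pi\sigma_{s,P})^\alpha\le\mathsf d(\sigma_{s,P},\sigma_s)^{2\alpha}\lesssim n^{-\alpha}.
$$

For the third, $y\mapsto y^{2\alpha}$ is Lipschitz on $[0,1]$, so $\|A_{s,P}-A\|_2\lesssim n^{-1/2}$. The maximizers form the polytope $\{P:A_{s,P}=A\}$. By Hoffman's error bound [27], the distance from $P$ to this polytope is $O(\|A_{s,P}-A\|_2)$.

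If $\mathsf v_x\ne0$ for some $x\in\mathcal X_0$, Proposition 4(c) gives $L_n(s)\lesssim n^{1/2}=n^\kappa$. Otherwise $\mathsf v_x=\mathsf m_x=0$ on $\mathcal X_0$. Then linearity and (25) give $L_n(s)\lesssim n^\kappa$, because $1-\alpha=s/(1+s)$.

*Lower bound.* If $\mathsf v_x\neq0$ for some $x\in\mathcal X_0$, take a maximizer that uses $x$.

For the other entries, move a fraction $t$ of the mass of $P_s$ to a letter $x\in\mathcal X_2$. The resulting distribution has $\mathsf v\ge t\mathsf v_x$ and $\mathsf m=t\mathsf m_x$. With $A_t=(1-t)A+tW_x^\alpha$,

$$
\partial_t\operatorname{Tr}A_t^{1+s}=(1+s)\operatorname{Tr}A_t^s(W_x^\alpha-A).
$$

This vanishes at $t=0$, by equality in (2). It is $O(t^s)$, because $\|A_t^s-A^s\|_\infty\le\|A_t-A\|_\infty^s$. If $x\in\mathcal X_1$ it is $O(t)$, because $A_t$ is then invertible on the fixed space $\operatorname{supp}\sigma_s$.

The distribution therefore lies in $\mathscr P_s(1/n)$ for some $t\asymp n^{-\alpha}$, and for some $t\asymp n^{-1/2}$ when $x\in\mathcal X_1$. This gives each entry of the table.

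*Singularity.* It remains to show that the channel is singular at $R$ exactly when $\mathsf v_x=0$ on $\mathcal X_0$. Singularity means that $\Pi_{x,\lambda}\Pi_{y,\lambda'}=0$ for $x,y\in\mathcal X_0$ and $\lambda\neq\lambda'$.

If this holds, the spaces $\sum_{x\in\mathcal X_0}\operatorname{ran}\Pi_{x,\lambda}$ decompose $\operatorname{supp}\sigma_s$ orthogonally. On $\operatorname{supp}\sigma_s$, the operators $N_s(\lambda)$ are the projections onto these spaces, and they commute with $\sigma_s$. Hence $\mathsf v_x=0$ on $\mathcal X_0$.

Conversely, suppose that $\mathsf v_x=0$ on $\mathcal X_0$. By (9), $N_s$ commutes with $\sigma_s$. Then $\mathsf v_x=0$ gives $N_s(\lambda')\Pi_{x,\lambda}=0$ for $\lambda'\ne\lambda$. Therefore $\Pi_{x,\lambda}\Pi_{y,\lambda'}=\Pi_{x,\lambda}N_s(\lambda)\Pi_{y,\lambda'}=0$. ∎

**Pure-state channels.** Here $\Lambda=\{1\}$, so $L_n\equiv1$ and $\kappa=0$. For two pure states with $0<|\langle\psi_0|\psi_1\rangle|<1$, put $a=(1+|\langle\psi_0|\psi_1\rangle|)/2$. Then $E_0(s)=-\log(a^{1+s}+(1-a)^{1+s})$ has negative second derivative, so every rate in $(C_0,C)$ is regular. Consequently,

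$$
\epsilon^*(n,R)\asymp n^{-1/2}e^{-nE_{\rm sp}(R)}\qquad\text{for all }R\in(R_{\rm crit},C).
$$

This channel is symmetric in the sense of [1]. The lower bound of [1, Theorem 14] is thus smaller than the true order by a factor $n^{s/2}$.

**Other channels.** Two invertible states that satisfy $W_x^2W_y=W_xW_y^2$ are equal, so $\kappa=\frac12$ for full-rank outputs. Non-singularity does not require the supports to intersect. It is enough that two letters of $\mathcal X_0$ have non-orthogonal eigenvectors with different nonzero eigenvalues.

## 6. Conclusions

We have determined the optimal error probability, up to a constant factor, for every c-q channel with finite input alphabet and finite-dimensional output, at every rate strictly between the critical rate and capacity. The factor $n^{-1/2}$ comes from a local limit estimate. Any further gain comes from the spread, or from combining subcodes of different orders, and Eq. (10) accounts for both.

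At rates in $(C_0,R_{\rm crit}]$ we prove only the lower bound. The constants and the blocklength threshold are not explicit. We also have not determined which of the three intermediate values of $\kappa$ are realized by some channel. Each requires a letter that satisfies (2) with equality but is used by no optimal distribution.

## Appendix A. Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* Take matrix elements between eigenvectors of $\sqrt\sigma$ and $\sqrt\tau$, with eigenvalues $a$ and $b$. The first claim reduces to

$$
a^{2\operatorname{Re}z}\,|b^{2z'}-a^{2z'}|\le4(1+|z'|)\,|a-b| .
$$

If $a/2\le b\le2a$, this follows from the mean value inequality. Otherwise the left side is at most $2\max\{a,b\}\le4|a-b|$.

The second claim reduces to $\alpha b^2+(1-\alpha)a^2-b^{2\alpha}a^{2-2\alpha}\asymp(a-b)^2$. On the segment $a+b=1$, the ratio of the two sides extends to a positive function, jointly continuous in $(a,\alpha)$. Homogeneity and compactness complete the proof. ∎

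*Proof of Proposition 2.* We use an elementary fact. If $g\ge0$ is bounded and has bounded second derivative on a fixed neighborhood of $\mathcal I$, then $g'^2\lesssim g$ on $\mathcal I$. By Taylor's formula,

$$
g(t)+g'(t)^2\lesssim g(s)+(t-s)^2\qquad(s,t\in\mathcal I). \tag{26}
$$

(a) Let $\beta$ be complex, with $\operatorname{Re}\beta$ in a compact subset of $(0,1)$ and $|\operatorname{Im}\beta|\le1$, and suppose that $|\operatorname{Im}\beta|\max_{\lambda\in\Lambda}|\log\lambda|\le\pi/4$. On the support of $\sum_xQ(x)W_x$, the operator $\sum_xQ(x)W_x^\beta$ has numerical range in $\{0<|y|\le1,\ |\arg y|\le\pi/4\}$.

By the holomorphic functional calculus, $\operatorname{Tr}(\sum_xQ(x)W_x^\beta)^{1/\beta}$ is holomorphic in $\beta$. As a sum over eigenvalues, it is bounded uniformly in $Q$. For real $\beta$ it is bounded away from zero. Cauchy's estimates bound the derivatives of $E_0(\cdot,Q)$ on every compact subset of $(0,\infty)$. Now apply (26) to $\Delta(\cdot,Q)$.

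(b) By Lemma 1,

$$
g(t):=Z_{t,Q}-\sum_xQ(x)q_x(t,\sigma_{s,Q})\asymp\mathsf d(\sigma_{t,Q},\sigma_{s,Q})^2 .
$$

This function vanishes at $s$ and has bounded second derivative, so (26) gives the first claim. By (2), $\operatorname{Tr}\sigma_{s,Q}^\alpha\sigma_s^{1-\alpha}\ge Z_s/Z_{s,Q}$. Lemma 1 then gives the second claim.

(c) The function $q_x(t,\sigma)$ and all its $t$-derivatives are jointly continuous in $(t,\sigma)$. They determine the moments of $\log(\lambda/\mu)$. By compactness, it suffices to prove $q_x>0$ and positivity of the average variance when $\Delta(s,Q)=0$ and $\sigma=\sigma_{s,Q}=\sigma_s$.

Positivity of $q_x$ follows from (2). Equality holds in (2) on the support of $Q$, so the nonnegative function $h_{Q,Q,\sigma}$ vanishes at $s$. For $\varphi=\varphi_{Q,\sigma}$, this gives $\varphi(s)=E_0(s)$ and $\varphi'(s)=\partial_sE_0(s,Q)=R$.

Suppose that the average variance vanishes at some order. Then, for each $x\in\operatorname{supp}Q$, the ratio $\lambda/\mu$ equals a constant $c_x$ on the support of $\mathbb P_x$. Since $\operatorname{supp}W_x\subseteq\operatorname{supp}\sigma$, it follows that $\varphi(t)=t\sum_xQ(x)\log c_x$. Hence $E_{\rm sp}(R)=\varphi(s)-s\varphi'(s)=0$, a contradiction.

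(d) Put $\tau=\sigma_{s,Q}$ and $B_x=Q(x)A_{s,Q}^{-1/2}W_x^\alpha A_{s,Q}^{-1/2}$, so that $\sum_xB_x\le1$. Then

$$
P(x)=\|\tau^{1/2}B_x^{1/2}\|_2^2,\qquad Q(x)q_x(s,\sigma)/Z_{s,Q}=\|\sigma^{(1-\alpha)/2}\tau^{\alpha/2}B_x^{1/2}\|_2^2 .
$$

By Lemma 1, the Hellinger distance between $P$ and $Q^{s,\sigma}$ is $O(\mathsf d(\sigma,\tau))$. By part (c), their ratio is bounded above and below on their common support. Hence $D(P\|Q^{s,\sigma})\lesssim\mathsf d(\sigma,\tau)^2$.

Eq. (3) and Lemma 1 give $h(s)\lesssim\mathsf d(\sigma,\tau)^2$. The estimates in (a) and (c) hold on a neighborhood of $\mathcal I$ and bound $h$ and $h''$ there. So (26) applies. ∎

## Appendix B. A Local Estimate

**Lemma 13.** *Let $p$ be a probability distribution on $\Lambda^2$, and let $\xi$ be a sum of $\lfloor n/2\rfloor$ independent copies of $\xi_1=\log(\lambda/\lambda')$. Then, uniformly in $p$,*

$$
\mathbb E\,e^{-|\xi|/4}\lesssim\frac{1+\sqrt{n\mathsf v(p)}}{[p]_n^2}.
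$$

*Proof.* Put $b=1+\sqrt{n\mathsf v(p)}$. Since $\Lambda$ is finite, $\xi_1$ is bounded, $\mathbb E\xi_1^2\asymp\mathsf v(p)$, and $|\mathsf m(p)|\lesssim\mathsf v(p)$.

If $\mathsf m(p)^2>\frac12\mathbb E\xi_1^2$, these relations force $|\mathsf m(p)|\gtrsim1$. The left side is then exponentially small by Hoeffding's inequality, while the right side is $\gtrsim n^{-2}$.

Otherwise $V=\operatorname{Var}\xi\asymp n\mathsf v(p)$. If $V\ge1$, the non-uniform Berry–Esseen inequality [22, Chapter V] bounds the error of the normal approximation to $\Pr[\xi-\mathbb E\xi\le y]$ by $O(V^{-1/2}(1+|y|/\sqrt V)^{-3})$. Therefore

$$
\Pr[\,|\xi-j|\le1\,]\lesssim\frac b{(b+|j-\mathbb E\xi|)^2}\le\frac{b\,(1+|j|)^2}{(b+|\mathbb E\xi|)^2}\qquad(j\in\mathbb Z).
$$

If $V<1$, Chebyshev's inequality gives the same bound. Summing against $e^{-|j|/4}$ completes the proof. ∎
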